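# A SHORT PROOF THAT SIGNED NARROW RELU NETWORKS ARE PROPERLY LEARNABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) showed that normalized, bias-free ReLU networks of width $k$ can be learned properly under Gaussian inputs, to squared error $\varepsilon$, from $g(k)\varepsilon^{-O(k^2)}\widetilde O(d)$ examples in $g(k)\varepsilon^{-O(k^2)}\widetilde O(d^2)$ operations. We give a short, self-contained proof of the full theorem. The main new ingredient is a bounded filter that accepts an example when all its linear residuals have moderate size. If the current subspace is inadequate, the filter accepts many examples. After a suitable stretch of the input, it accepts almost none. Both facts are union bounds over one-dimensional Gaussians, and the stretch comes from a linear dependence among $k+1$ subsets of the neurons. The proof needs no affine approximation, first-moment control, clipping, or stopping rule.

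## 1 INTRODUCTION

A network with $k$ hidden units sees its input through at most $k$ linear forms. Once their span is known, a grid search in low dimension finds an accurate network. The difficulty lies in finding enough of that span when units of opposite sign nearly cancel.

Filtered PCA finds the directions one at a time, from covariance matrices weighted by a function of the label (Chen & Meka, 2020; Chen et al., 2022). For ReLU networks, the filter of Chen et al. (2022) selects a far Gaussian tail, so its cost is exponential in $1/\varepsilon$. Anonymous (2026) obtained a polynomial cost at each fixed width by stretching the part of the input that has not yet been learned. That proof approximates the network by an affine function of the stretch, and then follows an unbounded distance statistic along an arithmetic progression of scales.

We keep the stretch and change the statistic. Our filter rejects both very small and very large residuals. It can therefore be analyzed on each exact linear piece of the network separately, with no approximation of the network.

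### 1.1 MAIN RESULT

Let $\sigma(t)=\max(t,0)$, and let $\mathcal F_k$ be the class of functions on $\mathbb R^d$ of the form

$$F(x)=\sum_{i=1}^k a_i\sigma(\langle u_i,x\rangle),\qquad \|u_i\|\le1,\qquad \sum_i|a_i|\le1. \tag{1}$$

An example is a pair $(X,Y)$ with $X\sim\mathcal N(0,I_d)$ and $Y=F(X)$.

**Theorem 1** (Anonymous, 2026). *There are an absolute constant $C$, a computable function $g$, and a randomized real-arithmetic algorithm with the following property. Let $k,d\ge1$, $F\in\mathcal F_k$, and $\varepsilon,\delta\in(0,1)$. From $N$ independent examples and in $T$ operations, where*

$$N\le g(k)\,\varepsilon^{-Ck^2}\,d\log\frac2\delta,\qquad T\le g(k)\,\varepsilon^{-Ck^2}\,d^2\log^2\frac{2d}\delta, \tag{2}$$

*the algorithm outputs $\widehat F\in\mathcal F_k$ that satisfies $\mathbb E(F(X)-\widehat F(X))^2\le\varepsilon$ with probability at least $1-\delta$.*

Sections 2–6 contain the whole proof. The only results it imports are the textbook facts stated in Section 2.

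### 1.2 PROOF OVERVIEW

Let $W$ be the subspace found so far, and split the input as $w+z$ with $w\in W$ and $z\perp W$.

**A filter that stretching turns off.** The network has at most $2^k$ linear pieces. Guess the projections of their slopes onto $W$, and subtract each resulting linear prediction from the label. Accept the example if none of these residuals is tiny or huge. On a piece whose slope is far from $W$, almost every example is accepted. Now replace $z$ by $\tau z$. For one of $k+1$ fixed values of $\tau$, the component outside $W$ of every slope becomes tiny or huge. Each piece is then rejected because of its own residual (Proposition 3).

**From the drop to a direction.** The change in acceptance is the trace of a weighted covariance matrix of rank at most $k$ (Lemma 4). This matrix therefore has a large image, which supplies a new direction close to the span of the true weights. That cannot happen $k+1$ times in a row (Lemma 7).

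**Fitting a network.** The learner runs for $2k$ rounds without testing for progress. Some initial segment of at most $k$ directions suffices for prediction. The other directions leave room for a rotated copy of the target (Lemma 8), so least squares over a grid succeeds.

### 1.3 RELATED WORK

**The original proof.** Our framework comes from Anonymous (2026). From that paper we take the subset sums of projected weights, the scan over separated scales, the trace identity, and the change of measure. We also take its control of subspace error by Stein's identity, its matrix-free power iteration, its grid, and the idea of rotating the target. Everything we use is proved below. The new parts are the band filter, its analysis through a gap among subset sums, and a shorter rotation argument. Table 1 shows what they remove. Some of the original machinery also serves to obtain explicit accuracy exponents of about $3k^2$ or less. Those refinements are not part of the theorem, and our constant $C$ is larger.

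*Table 1: Ingredients of the two proofs of Theorem 1.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Statistic before stretching | Variance inequality proved by Pisier's Gaussian rotation | Union bound |
| Statistic after stretching | First-moment control, gap among neurons, linearization, progression of scales | Gap among subset sums, union bound |
| Estimation | Clipping, moment bounds under a tilted measure | Bounded weights |
| Termination | Thresholds, accuracy schedule, projection gaps | Dimension count |
| Proper output | Principal vectors, Gaussian coupling, median of means | Triangle inequality, least squares |
| Separate procedures | First round; $k=1$ | None |

**Other learners.** Weighting a covariance by a function of a guessed residual goes back to filtered PCA (Chen et al., 2022). Moment methods are polynomial in $1/\varepsilon$ at fixed width, but their exponent of $d$ grows with $k$ (Chen et al., 2023; Chen & Narayanan, 2024; Diakonikolas & Kane, 2024). Liu & Yan (2026) learn wide networks with few negative weights. Their result includes narrow signed networks, with an improper output and an unspecified polynomial in $d$. Their signal bound also uses linearization, a progression of scales, and Pisier's inequality. They bound the number of rounds by a dimension count of the kind in Lemma 7.

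**Subset sums.** Lemma 2 is an elementary relative of a lemma of Goemans, reported by Radzik (1998), which bounds the length of a geometrically decreasing sequence of subset sums. See also Schlöter et al. (2021, Lemma 5).

## 2 PRELIMINARIES

**Slopes.** We write $P_S$ for the orthogonal projector onto $S$, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable or of a function of $X$. By homogeneity of $\sigma$, the class $\mathcal F_k$ consists exactly of the functions

$$F(x)=\sum_{i=1}^k s_i\sigma(\langle v_i,x\rangle),\qquad s_i\in\{-1,1\},\qquad \sum_i\|v_i\|\le1. \tag{3}$$

Fix such a representation of the target and put $V=\operatorname{span}\{v_1,\dots,v_k\}$. For $J\subseteq[k]$ let $\gamma_J=\sum_{i\in J}s_iv_i$, so that $\gamma_J\in V$ and $\|\gamma_J\|\le1$. With $J(x)=\{i:\langle v_i,x\rangle>0\}$,

$$F(x)=\langle\gamma_{J(x)},x\rangle\ \text{ everywhere},\qquad \nabla F(x)=\gamma_{J(x)}\ \text{ almost everywhere}. \tag{4}$$

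Given a subspace $W$, put $P=P_{W^\perp}$, and let $w\sim\mathcal N(0,P_W)$ and $z\sim\mathcal N(0,P)$ be independent. We measure what $W$ misses by

$$\Delta(W)=\mathbb E\|P\gamma_{J(X)}\|^2 .$$

**Parameters and grid.** Set

$$\eta=\frac{\varepsilon}{100(4k)^k},\qquad \mathcal T=\{\eta^{-6j}:1\le j\le k+1\},\qquad \beta=\eta^{-6k-10},\qquad \zeta=\beta^{-k-1},\qquad \delta'=\frac{\delta}{5k}. \tag{5}$$

Suppose $W$ has a given orthonormal basis of at most $2k$ vectors. Let $\mathcal C(W)$ be the set of tuples $c=(c_1,\dots,c_k)\in W^k$ with $\sum_i\|c_i\|\le1$ whose coordinates in this basis are integer multiples of $\eta^4$. Rounding coordinates toward zero shows that

$$\text{if } p\in W^k \text{ and } \sum_i\|p_i\|\le1,\text{ then some } c\in\mathcal C(W) \text{ has } \sum_i\|p_i-c_i\|\le k\sqrt{2k}\,\eta^4\le\eta^3. \tag{6}$$

Every list that the learner enumerates has length at most $2^k|\mathcal C(W)|\le2^k(3\eta^{-4})^{2k^2}\le m:=\eta^{-11k^2}$.

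**Standard facts.** For a Lipschitz function $h$ on $W^\perp$, the Gaussian Poincaré inequality (Ledoux, 2001) and Gaussian integration by parts (Stein, 1981) state that

$$\operatorname{Var}h(z)\le\mathbb E\|\nabla h(z)\|^2,\qquad \mathbb E[h(z)(zz^\top-P)]=\mathbb E[\nabla h(z)z^\top]. \tag{7}$$

Write $\widehat{\mathbb E}$ for an average over $n$ independent copies. If $\|U\|_p\le Kp$ for all $p\ge1$, Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8) gives, for an absolute $c_0>0$,

$$\mathbb P\big(|\widehat{\mathbb E}U-\mathbb EU|>u\big)\le2e^{-c_0nu^2/K^2},\qquad 0<u\le K. \tag{8}$$

There is a set of at most $9^d$ unit vectors $a$ over which $\|A\|_{\rm op}\le2\max_a|a^\top Aa|$ for every symmetric $d\times d$ matrix $A$ (Vershynin, 2018, Sections 4.2 and 4.4). Finally, $Z\sim\mathcal N(0,1)$ satisfies $\mathbb P(|Z|\le r)\le r$, $\mathbb E|Z|\le1$, and $\|Z^2\|_p\le2p$.

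**Complexity conventions.** Arithmetic, comparisons, elementary functions, and uniform or Gaussian draws have unit cost. The original learner uses the same operations.

## 3 MISSING SLOPES AND STRETCHING

In Sections 3 and 4, $W$ is an arbitrary fixed subspace of dimension $\ell<2k$. It may be $\{0\}$, and it need not be close to $V$.

### 3.1 A SCALE THAT AVOIDS EVERY SLOPE

There are $2^k$ vectors $P\gamma_J$, but they are subset sums of only $k$ vectors. Their lengths therefore cannot occupy $k+1$ well-separated scales.

**Lemma 2** (Gap among subset sums). *Some $\tau\in\mathcal T$ satisfies $\tau\|P\gamma_J\|\notin(\eta^3,\eta^{-2})$ for all $J\subseteq[k]$.*

*Proof.* Otherwise there are sets $J_1,\dots,J_{k+1}$ for which $r_j=\|P\gamma_{J_j}\|$ lies in $(\eta^{6j+3},\eta^{6j-2})$. In particular, $0<r_i<\eta r_j$ whenever $i>j$. The indicator vectors of these sets are $k+1$ vectors in $\{0,1\}^k$, so they are linearly dependent. By Cramer's rule, they satisfy a nontrivial relation whose nonzero coefficients are, up to sign, minors of a $0/1$ matrix with $k$ rows. Thus the coefficients $n_j$ are integers with $|n_j|\le k!$, and $\sum_jn_jP\gamma_{J_j}=0$. For the first $j$ with $n_j\ne0$, we get the contradiction

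$$r_j\le k!\sum_{i>j}r_i\le k\cdot k!\,\eta\,r_j<r_j.\qquad\square$$

### 3.2 A BAND FILTER

Define the piecewise linear function

$$\phi(y)=\min\{\eta^{-2}|y|,\ 1,\ \sigma(2-\eta|y|)\}\in[0,1].$$

It is $\eta^{-2}$-Lipschitz, equals $1$ for $\eta^2\le|y|\le1/\eta$, and vanishes at $0$ and for $|y|\ge2/\eta$. For $\rho>0$, the bounds on $Z$ in Section 2 give

$$\mathbb E[1-\phi(\rho Z)]\le\frac{\eta^2}{\rho}+\eta\rho,\qquad \mathbb E\phi(\rho Z)\le\min\Big\{\frac{\rho}{\eta^2},\frac{2}{\eta\rho}\Big\}.$$

Consequently,

$$\mathbb E[1-\phi(\rho Z)]\le3\eta\qquad\text{if }\ \eta\le\rho\le2, \tag{9}$$

$$\mathbb E\phi(\rho Z)\le2\eta\qquad\text{if }\ 0\le\rho\le2\eta^3\ \text{ or }\ \rho\ge\eta^{-2}. \tag{10}$$

For $c\in\mathcal C(W)$ and $I\subseteq[k]$, put $c_I=\sum_{i\in I}c_i\in W$. The filter and its mean at stretch $t$ are

$$f_c(x)=\min_{I\subseteq[k]}\phi\big(F(x)-\langle c_I,x\rangle\big),\qquad H_c(t)=\mathbb Ef_c(w+tz). \tag{11}$$

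**Proposition 3** (Stretching turns the filter off). *If $\Delta(W)>\varepsilon/16$, then $H_c(1)-H_c(\tau)\ge5k\eta$ for some $c\in\mathcal C(W)$ and $\tau\in\mathcal T$.*

*Proof.* Take $\tau$ from Lemma 2. Apply (6) to $p_i=s_iP_Wv_i$ to obtain $c$ with $\|P_W\gamma_J-c_J\|\le\eta^3$ for all $J$.

*Before stretching.* Let $\mathcal J=\{J:\|P\gamma_J\|\ge\eta\}$. Since all slopes have norm at most one, $\mathbb P(J(X)\in\mathcal J)\ge\Delta(W)-\eta^2$. By (4),

$$f_c(x)\ge\mathbf 1\{J(x)\in\mathcal J\}-\sum_{J\in\mathcal J}\sum_{I\subseteq[k]}\big[1-\phi(\langle\gamma_J-c_I,x\rangle)\big].$$

In every term, $\eta\le\|\gamma_J-c_I\|\le2$, because $Pc_I=0$ and $\|c_I\|\le 1$. Hence (9) gives

$$H_c(1)\ge\Delta(W)-\eta^2-3\cdot4^k\eta.$$

*After stretching.* Choosing $I=J(x)$ in (11) gives

$$f_c(x)\le\sum_{J\subseteq[k]}\phi(\langle\gamma_J-c_J,x\rangle).$$

At $x=w+\tau z$, the argument of $\phi$ is a centered Gaussian with variance $\|P_W\gamma_J-c_J\|^2+\tau^2\|P\gamma_J\|^2$. By the choice of $c$ and $\tau$, its standard deviation is at most $2\eta^3$ or at least $\eta^{-2}$. Hence (10) gives $H_c(\tau)\le2\cdot2^k\eta$.

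Subtracting the two bounds,

$$H_c(1)-H_c(\tau)\ge\frac{\varepsilon}{16}-5\cdot4^k\eta\ge\frac{\varepsilon}{80}\ge5k\eta.\qquad\square$$

## 4 FROM THE FILTER TO A SECOND-MOMENT SIGNAL

For $c\in\mathcal C(W)$ and $\tau\in\mathcal T$, define the symmetric matrix

$$M_{c,\tau}=\int_1^\tau\mathbb E\big[f_c(w+tz)(zz^\top-P)\big]\,\frac{dt}t. \tag{12}$$

One integration by parts locates its images and computes its trace.

**Lemma 4** (Images and norm). *For all $c\in\mathcal C(W)$ and $\tau\in\mathcal T$:*

*(a) For each unit vector $a$, there is $v\in V$ with $M_{c,\tau}a=Pv$ and $\|v\|\le\eta^2\beta$.*

*(b) $\|M_{c,\tau}\|_{\rm op}\ge|H_c(\tau)-H_c(1)|/k$.*

*Proof.* The function $f_c$ is continuous, and it is affine on each of finitely many polyhedra covering $\mathbb R^d$. On each, its gradient has the form $\theta(\gamma_J-c_I)$, where $\theta$ is a slope of $\phi$. Set $\psi=\theta\gamma_J$ there. Then almost everywhere $P\nabla f_c=P\psi$, $\psi\in V$, and $\|\psi\|\le\eta^{-2}$. Applying (7) to $z\mapsto f_c(w+tz)$ gives

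$$M_{c,\tau}=P\int_1^\tau\mathbb E\big[\psi(w+tz)z^\top\big]\,dt .$$

So (a) holds with $v=\int_1^\tau\mathbb E[\psi(w+tz)\langle z,a\rangle]\,dt$, whose norm is at most $\tau\eta^{-2}\le\eta^2\beta$. Since $Pz=z$, the same formula gives

$$\operatorname{tr}M_{c,\tau}=\mathbb E\int_1^\tau\langle\nabla f_c(w+tz),z\rangle\,dt=H_c(\tau)-H_c(1).$$

By (a), the rank of $M_{c,\tau}$ is at most $k$, and (b) follows. $\square$

### 4.1 ESTIMATION FROM UNSTRETCHED EXAMPLES

The law of $w/t+z$ has density $t^\ell e^{-(t^2-1)\|P_Wx\|^2/2}$ with respect to $\mathcal N(0,I_d)$. Moreover, $t(w/t+z)=w+tz$ and $F(tX)=tY$. For each example, draw an independent $t$ uniformly from $[1,\tau]$, and set

$$\omega=(\tau-1)\,t^{\ell-1}e^{-(t^2-1)\|P_WX\|^2/2}\,\min_{I\subseteq[k]}\phi\big(t(Y-\langle c_I,X\rangle)\big).$$

The minimum is $f_c(tX)$. Therefore

$$\widehat M_{c,\tau}=\widehat{\mathbb E}\big[\omega\,(PXX^\top P-P)\big] \tag{13}$$

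is an unbiased estimate of (12). It is symmetric and has range in $W^\perp$. For a large enough absolute constant $C_0$, we use batches of size

$$n=\big\lceil C_0\,\beta^{4k}\zeta^{-2}\big(d+\log(m/\delta')\big)\big\rceil. \tag{14}$$

**Lemma 5** (One batch suffices). *With probability at least $1-\delta'$, we have $\|\widehat M_{c,\tau}-M_{c,\tau}\|_{\rm op}\le\zeta$ for all $c\in\mathcal C(W)$ and $\tau\in\mathcal T$.*

*Proof.* We have $0\le\omega\le\tau^{\ell+1}\le\beta^{2k}$. For a unit vector $a$, the variable $U=\omega(\langle Pa,X\rangle^2-\|Pa\|^2)$ thus satisfies $\|U\|_p\le3\beta^{2k}p$. Apply (8) with $u=\zeta/2$, and take a union bound over at most $9^d$ net vectors and $m$ pairs $(c,\tau)$. $\square$

### 4.2 FINDING A LARGE IMAGE

Forming (13) would take about $nd^2$ operations. Multiplying it by a vector takes only $O(nd)$, once the weights and the vectors $PX$ are stored. We therefore use power iteration, with $q=\lceil\log_2(4d/\delta'^2)\rceil$ steps.

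**Lemma 6** (Power iteration). *Let $A\ne0$ be symmetric and let $\xi\sim\mathcal N(0,I_d)$. With probability at least $1-\delta'$, some $0\le i<q$ satisfies $\|A^{i+1}\xi\|/\|A^i\xi\|\ge\|A\|_{\rm op}/2$.*

*Proof.* Let $\xi_1$ be the coordinate of $\xi$ along an eigenvector whose eigenvalue has the largest magnitude. With probability at least $1-\delta'$, both $|\xi_1|\ge\delta'/2$ and $\|\xi\|\le2\sqrt d/\delta'$. The product of the $q$ ratios is then

$$\|A^q\xi\|/\|\xi\|\ge\|A\|_{\rm op}^q\,|\xi_1|/\|\xi\|\ge(\|A\|_{\rm op}/2)^q.\qquad\square$$

## 5 COUNTING DIRECTIONS AND PROPER OUTPUT

By Lemma 4(a), a large image of an estimate is close to $V$ provided the earlier directions are. There is no room for $k+1$ such images.

**Lemma 7** (At most $k$ large images). *Let $b_1,\dots,b_{k+1}$ be orthonormal, and put $W_j=\operatorname{span}\{b_1,\dots,b_j\}$. It is impossible that for every $j\le k+1$ there are $\lambda\ge\eta$ and $v\in V$ with*

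$$\|\lambda b_j-P_{W_{j-1}^\perp}v\|\le\zeta,\qquad\|v\|\le\eta^2\beta. \tag{15}$$

*Proof.* Suppose (15) holds for every $j$. Put $e_j=\|P_{V^\perp}b_j\|$ and $E_j=\zeta+e_1+\dots+e_j$. Since $P_{W_{j-1}^\perp}v=v-\sum_{i<j}\langle v,b_i\rangle b_i$, projecting (15) onto $V^\perp$ gives

$$\eta e_j\le\zeta+\eta^2\beta\sum_{i<j}e_i\le\eta^2\beta E_{j-1}.$$

Hence $E_j\le(1+\eta\beta)E_{j-1}\le\beta E_{j-1}$. It follows that $\sum_je_j<E_{k+1}\le\beta^{k+1}\zeta=1$. But orthonormality gives

$$\sum_je_j\ge\sum_je_j^2=k+1-\sum_j\|P_Vb_j\|^2\ge k+1-\dim V\ge1.\qquad\square$$

### 5.1 ROTATING THE TARGET INTO THE LEARNED SPACE

When $\Delta(W)$ is small, any $k$ spare dimensions can replace the directions that $W$ misses.

**Lemma 8** (Rotation fixing $W$). *If $W\subseteq S$ and $\dim S\ge\dim W+k$, then some $G$ of the form (3), with all weights in $S$, satisfies $\|F-G\|_2\le2\sqrt{\Delta(W)}$.*

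*Proof.* Since $\dim PV\le k$, there is an orthogonal map $O$ that fixes $W$ pointwise and sends $PV$ into $S\cap W^\perp$. The network $G(x)=F(O^\top x)$ has weights $Ov_i\in S$, with unchanged norms. Let $\overline F(x)=\mathbb E_zF(P_Wx+z)$. Both $\overline F$ and the Gaussian measure are invariant under $O$, so $\|G-\overline F\|_2=\|F-\overline F\|_2$. The Poincaré inequality in $z$ gives $\|F-\overline F\|_2^2\le\Delta(W)$. Now apply the triangle inequality. $\square$

## 6 THE LEARNER AND PROOF OF THEOREM 1

> **Algorithm 1** Band-filter learner
>
> 1. Set $W_0=\{0\}$. For $j=1,\dots,\min(2k,d)$:
>    - Draw $n$ fresh examples and $\xi\sim\mathcal N(0,I_d)$. With $W=W_{j-1}$, consider the estimates $\widehat M=\widehat M_{c,\tau}$ for all $c\in\mathcal C(W)$ and $\tau\in\mathcal T$.
>    - Among all $\widehat M$ and $0\le i<q$ with $\widehat M^{i+1}\xi\ne0$, maximize $\|\widehat M^{i+1}\xi\|/\|\widehat M^i\xi\|$. Let $b_j$ be the unit vector along the chosen $\widehat M^{i+1}\xi$. If there is no such pair, take any unit vector $b_j\perp W_{j-1}$.
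>    - Set $W_j=W_{j-1}\oplus\operatorname{span}(b_j)$.
> 2. Let $S$ be the last subspace, and draw $n$ fresh examples. Among the networks $\sum_is_i\sigma(\langle c_i,x\rangle)$ with $s\in\{-1,1\}^k$ and $c\in\mathcal C(S)$, return one with least empirical squared error.

*Proof of Theorem 1.* The output has the form (3), so it always belongs to $\mathcal F_k$.

*Probability.* In each round, condition on the past and apply Lemma 5. Then condition on the batch and apply Lemma 6 to the estimate of largest norm, if it is nonzero. In step 2, every candidate $G'$ satisfies $\|F-G'\|_{2p}\le2\|Z\|_{2p}$ by (3) and Minkowski's inequality, so $\|(F-G')^2\|_p\le8p$. Since $\zeta\le\varepsilon$, (8) and (14) show that all empirical errors are within $\varepsilon/4$ of their means, except with probability $\delta'$. The total failure probability is at most $(4k+1)\delta'\le\delta$. Assume from now on that none of these events fails.

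*The subspace.* We claim that some $G$ of the form (3), with weights in $S$, satisfies $\|F-G\|_2\le\sqrt\varepsilon/2$. If $d\le2k$, then $S=\mathbb R^d$ and we take $G=F$. Otherwise $\dim S=2k$, and by Lemma 8 it suffices to show that $\Delta(W_j)\le\varepsilon/16$ for some $0\le j\le k$.

Suppose not, and consider any round $j\le k+1$. By Proposition 3 and Lemma 4(b), one of its population matrices has norm at least $5\eta$. One of its estimates then has norm at least $5\eta-\zeta\ge4\eta$, so the selected ratio $\lambda$ is at least $2\eta$. By construction, $\lambda b_j=\widehat Ma$ for the selected estimate and the unit vector $a=\widehat M^i\xi/\|\widehat M^i\xi\|$. Lemmas 4(a) and 5 now give (15). This holds for every $j\le k+1$, contradicting Lemma 7.

*Accuracy.* Round the weights of $G$ by (6). Since $\sigma$ is $1$-Lipschitz, the resulting candidate $G'$ satisfies

$$\|F-G'\|_2\le\sqrt\varepsilon/2+\eta^3\le\sqrt{\varepsilon/2}.$$

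The empirical minimizer therefore has squared error at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$.

*Complexity.* The learner draws at most $(2k+1)n$ examples. There are at most $2k$ rounds, each with at most $m$ estimates. One estimate needs $O(k2^knd)$ operations for its weights and projections, and $O(qnd)$ for its matrix–vector products. Step 2 costs $O(kmnd)$. By (5) and (14),

$$m=\eta^{-O(k^2)},\qquad n\le\eta^{-O(k^2)}\big(d+\log(1/\delta)\big),\qquad q=O\big(\log(2kd/\delta)\big).$$

Thus (2) holds for an absolute constant $C$, with $g(k)=(100(4k)^k)^{Ck^2}$. $\square$

## 7 CONCLUSION

Cancellation makes the slopes of a signed network hard to predict, but their lengths outside a subspace occupy at most $k$ separated scales. A filter that rejects both small and large residuals turns this fact directly into a second-moment signal. Because the filter is bounded and the signal bound holds for every inadequate subspace, one procedure handles all rounds and all widths.

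Like the original argument, this one uses homogeneity to simulate the stretch and exact labels to recognize small residuals. It does not address biases or label noise, and it leaves the order $k^2$ of the accuracy exponent unchanged.

## AI USE STATEMENT

The proof and text were produced by an AI system, Claude. They have not been formally verified.

## REPRODUCIBILITY STATEMENT

All parameters and proofs appear in Sections 2–6. No claim depends on a numerical experiment.
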